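\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sq}{\mathrm{sq}}

\begin{document}
\title{Recycling All but a Few Iterations: How Often a Private Distributed Algorithm Must Read Its Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recycled ADMM lowers the privacy loss of distributed learning by computing every second iteration from results that are already private. We ask how far recycling can go. Consider $\rho$-regularized classification with $N$ nodes, $B$ samples per node, dimension $d$, condition number $\kappa$, and pure $\eps$-differential privacy for all messages. Suppose $\theta=\kappa d/(B\eps)$ is below an inverse polylogarithm. For every smooth convex margin loss, we give an algorithm in which each reading of the data multiplies the excess risk by $\tilde O(\sqrt\theta)$, until the risk reaches the optimal level $O(d^2/(\rho NB^2\eps^2))$. The factor is $\tilde O(\theta)$ if the curvature of the loss is bounded below, and we prove a matching lower bound when $d$ lies between a polylogarithm and $\kappa$. In that range about $2+\log N/\log(1/\theta)$ readings are necessary and sufficient, whereas accelerated methods use about $\sqrt\kappa$. The main tool is a private synthetic dataset that reproduces the nonlinear part of the loss on a whole ball, at nearly the privacy cost of one gradient. The results are information-theoretic: the algorithm is not computationally efficient.
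\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} several parties train a classifier without pooling their data, they usually alternate between local computation and an exchange of results. Every result computed from the data reveals something about it. Under differential privacy these disclosures add up, so a longer computation needs more noise in each step.

Private versions of the alternating direction method of multipliers (ADMM) were developed in \cite{zhu,madmm}. Zhang, Khalili and Liu \cite{radmm} observed that an iteration costs no privacy if it uses only earlier private results. Their Recycled ADMM (R-ADMM) makes every second iteration of this kind. This leaves two questions. What is the best accuracy that any private algorithm can reach for their problem? And how many iterations have to read the data in order to reach it?

Existing guarantees use many such iterations. Under approximate privacy and for general smooth losses, Lowy and Razaviyayn \cite{lowy} reach the optimal empirical risk in $\tilde O(\sqrt\kappa)$ rounds. Gao et al. \cite{gao} reach the optimal population risk in $\tilde O((NB)^{1/4})$ rounds, and ask for lower bounds that cover all private algorithms. The cutting-plane method of Salgia et al. \cite{salgia} uses $\tilde O(d)$ rounds. Lower bounds on interaction are known in the local model, where a node holds a single sample \cite{stu,dagan,joseph}. A node with many samples has another option, which is to release synthetic data \cite{pmw,ullman,prem}. The optimal general methods under pure privacy, due to Fitzsimons \cite{fitz} and Zou \cite{zou}, pay the logarithm of the number of queries times the logarithm of the number of possible samples. For linear classifiers this product is about $d^2$, while a single gradient costs $d$.

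In this paper we remove the second factor of $d$. Our synthetic data (Theorem \ref{thm:syn}) also have an error that shrinks as the current classifier improves. Running ADMM on them gives Synthetic Recycled ADMM (SR-ADMM, Algorithm \ref{alg}). We prove the following, with $\theta=\kappa d/(B\eps)$.
\begin{itemize}
\item For every loss and regularizer allowed in \cite{radmm}, each reading multiplies the excess risk by $\tilde O(\sqrt\theta)$, down to $O(d^2/(\rho NB^2\eps^2))$ (Theorem \ref{thm:up}). No number of readings improves this level (Theorem \ref{thm:floor}). A constant number suffices whenever $\theta\le(NB)^{-\Omega(1)}$.
\item If the curvature of the loss is bounded below and $\mathrm{polylog}\le d\le\kappa$, the best possible excess risk after a fixed number $K$ of readings is, in the normalization of Corollary \ref{cor:tight},
\[
\tilde\Theta\big(\rho\,(\theta^K+\theta^2/N)\big).
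\]
The lower bound allows arbitrary messages and computation.
\item Without strong convexity, $O(\log\log B)$ readings give excess risk $\tilde O(d/(B\eps))$ in every dimension (Corollary \ref{cor:convex}). For a bounded number of nodes this is the rate of a trusted curator.
\end{itemize}

Section \ref{sec:pre} sets up the model and Section \ref{sec:alg} describes the algorithm. Sections \ref{sec:conv} and \ref{sec:priv} analyze its convergence and privacy. Section \ref{sec:low} gives the lower bounds and Section \ref{sec:sample} treats generalization. Section \ref{sec:disc} discusses sources and limitations. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Formulation}
A connected network has $N\ge2$ nodes. Node $i$ holds a dataset $D_i$ of $B\ge2$ samples, with no relation assumed between different nodes' data. We multiply each feature vector by its label $\pm1$, so a sample is a vector $x\in\mathbb R^d$ with $\|x\|\le1$. Write $D[h]=\frac1B\sum_{x\in D}h(x)$ and $F_D(f)=D[\LL(f^Tx)]$. The nodes minimize
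\[
\Obj(f)=\frac1N\sum_{i=1}^NO(f,D_i),\qquad O(f,D)=F_D(f)+\rho R(f).
\]
Up to scaling, this is the classification problem of \cite{radmm} with equal sample sizes. Let $f^*$ be the minimizer, and call $\Phi(f)=\Obj(f)-\Obj(f^*)$ the excess risk.

\textbf{\textit{Assumption 1}:} $\LL$ is convex and differentiable, $|\LL'|\le1$, and $\LL'$ is $c_1$-Lipschitz.

\textbf{\textit{Assumption 2}:} $R$ is closed and $1$-strongly convex, possibly taking the value $+\infty$, and $0<\rho\le c_1$. A public number $\Delta>0$ satisfies $\Phi(0)\le\Delta$.

Let $c_0\ge0$ be the strong convexity constant of $\LL$ on $|t|\le\sqrt{8\Delta/\rho}$. Throughout, $0<\eps\le1$ and
\[
\kappa=\frac{c_1}{\rho},\qquad \chi=\frac{c_1}{\max\{c_0,\rho\}}\in[1,\kappa],\qquad \theta=\frac{\kappa d}{B\eps},\qquad L=\ln(NB).
\]
A tilde hides powers of $L$. The letter $C$ denotes a constant that may change from line to line.

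\subsection{Differential Privacy}
A randomized algorithm is $\eps$-private if replacing one sample changes the probability of any set of outputs by a factor of at most $e^\eps$. We use three standard facts \cite{dr}. Post-processing costs nothing, losses add under adaptive composition, and replacing $m$ samples changes probabilities by a factor of at most $e^{m\eps}$.

\subsection{Reading and Recycling}
\begin{definition}\label{def}
A $K$-read algorithm draws public coins and then has $K$ readings. In each reading all nodes simultaneously make a release. The release of node $i$ depends on $D_i$, its private coins, the public coins and all earlier releases. Every other message, and the output, is a function of the releases and the public coins. The algorithm is $\eps$-private if the releases and public coins are jointly $\eps$-private.
\end{definition}
Any number of recycled iterations may thus take place between readings, and all messages are protected, as in \cite{radmm}. R-ADMM with $2K$ iterations is a $K$-read algorithm. Let $\mathcal E_K$ be the infimum of all $\alpha$ for which some $\eps$-private $K$-read algorithm has excess risk at most $\alpha$, with probability at least $0.99$, on every input with $\Phi(0)\le\Delta$.

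\section{Algorithms}\label{sec:alg}
\subsection{Main idea}
The recycled step of R-ADMM uses a noisy gradient at the last iterate $f_0$ and replaces the rest of the loss by a fixed quadratic. That model is good for only one short step. We keep the noisy gradient and also release a model of the remainder
\[
b_f(x)=\LL(f^Tx)-\LL(f_0^Tx)-\LL'(f_0^Tx)(f-f_0)^Tx .
\]
Its gradient in $f$ is $g_f(x)\,x$, where $g_f(x)=\LL'(f^Tx)-\LL'(f_0^Tx)$. The mean of $g_f^2$ is small whenever $f$ and $f_0$ both have small excess risk, even if they are far apart. We therefore want an error that scales with this mean.

\subsection{Private synthetic samples}
\subsubsection{One scale}
We first answer queries about blurred samples. The price is the information in a blurred sample, whatever the number of possible samples.

\begin{lemma}\label{lem:gibbs}
Associate with each possible sample $x$ a probability measure $\mu_x$, and suppose $\KL(\mu_x\|\mu)\le\Lambda$ for a fixed probability measure $\mu$. Let $P=\frac1B\sum_{x\in D}\mu_x$, and let $\mathcal G$ be a finite family of measurable functions with values in $[-1,1]$. An $\eps$-private algorithm outputs numbers $e(g)$ such that, with probability at least $1-\beta$,
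\begin{equation}\label{eq:rel}
|P[g]-e(g)|\le2P[g^2]+3\gamma_0\quad\text{for all }g\in\mathcal G,\qquad
\gamma_0=\frac{2(\Lambda+\ln B)\ln(6|\mathcal G|/\beta)}{B\eps}+\frac2B .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:gibbs}.\end{proof}

\subsubsection{All scales}
Blurring a sample by $\mathcal N(0,\sigma^2I)$ gives $\Lambda\le1/(2\sigma^2)$ in every dimension, and moves any given margin by about $\sigma$. We apply Lemma \ref{lem:gibbs} to the differences between consecutive blurring scales. Their second moments are of order $\sigma^2$, which cancels the growth of $\Lambda$.

\begin{theorem}\label{thm:syn}
Let Assumption 1 hold. Let $\delta>0$, $M\ge1$, $\|f_0\|\le B^M\delta$ and $0<\beta\le1/2$. Put $\gamma=C_1Md\ln^5(B/\beta)/(B\eps)$ for an absolute constant $C_1$. There is an $\eps$-private algorithm that maps $D$ to a dataset $\hat D$ of $B$ samples such that, with probability at least $1-\beta$, for all $\|f-f_0\|\le\delta$ and $\|v\|\le1$,
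\begin{align}
\big|(\hat D-D)[b_f]\big|&\le\delta\sqrt{\gamma D[g_f^2]}+\gamma c_1\delta^2,\label{eq:val}\\
\big|(\hat D-D)[g_f\,v^Tx]\big|&\le\sqrt{\gamma D\big[g_f^2+c_1^2\delta^2(v^Tx)^2\big]}+\gamma c_1\delta.\label{eq:grad}
\end{align}
\end{theorem}
\begin{proof}See Appendix \ref{app:syn}.\end{proof}

\subsection{Synthetic Recycled ADMM (SR-ADMM)}
For a sufficiently large absolute constant $C_0$, define
\[
z=C_0K^2L^5\theta,\qquad q=\min\{\sqrt z,\ \chi z\},\qquad \Gamma=\frac{10^6d^2}{\rho NB^2\eps^2}.
\]
The local objectives in Algorithm \ref{alg} have the form used in objective perturbation \cite{cms}, with synthetic samples in place of the real ones. The last step is an ordinary convex consensus problem that involves no real data, so conventional ADMM can be run on it for as long as desired. We analyze its exact solution, which is a function of the releases.

\begin{algorithm}
\caption{SR-ADMM}\label{alg}
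\textbf{Input:} $\{D_i\}_{i=1}^N$\;
\textbf{Parameter:} $K'$, the largest $k\in\{1,\dots,K\}$ with $8^{k-1}\Gamma\le\Delta/2$, or $0$ if there is none\;
\textbf{Initialize:} $f(0)=0$, $\alpha_0=\Delta$\;
\For{$k=1$ \KwTo $K'$}{
Set $f_0=f(k-1)$, $\delta_k=\sqrt{2\alpha_{k-1}/\rho}$, $\eps_k=2^{k-K'-2}\eps$, $\alpha_k=q\alpha_{k-1}+8^{K'-k}\Gamma$\;
\For{$i=1$ \KwTo $N$ in parallel}{
Compute $\hat D_i$ by Theorem \ref{thm:syn} with radius $\delta_k$, $M=2K$, budget $\eps/(2K)$ and $\beta=1/(200NK)$\;
Draw $\xi_i$ with density proportional to $\exp(-B\eps_k\|\xi\|/2)$\;
Release $\hat D_i$ and $y_i=\nabla F_{D_i}(f_0)+\xi_i$\;
}
By recycled iterations, let $f(k)$ minimize $\sum_i\big\{O(f,\hat D_i)+(y_i-\nabla F_{\hat D_i}(f_0))^Tf\big\}$ over $\|f-f_0\|\le\delta_k$\;
}
\textbf{Output:} $f(K')$\;
\end{algorithm}

\section{Convergence of SR-ADMM}\label{sec:conv}
\begin{theorem}\label{thm:up}
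Let Assumptions 1 and 2 hold and let $z\le1/256$. With probability at least $0.99$, the output of SR-ADMM has excess risk at most
\[
\Delta\,\big(\min\{\sqrt z,\ \chi z\}\big)^K+4\Gamma .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:up}.\end{proof}

The second term has no logarithmic factor and does not depend on $K$. For the usual regularizer $R=\frac12\|f\|^2$ one may take $\Delta=1/(2\rho)$, so that $\Delta/\Gamma\le NB^2$. Hence $O(1/a)$ readings reach $O(\Gamma)$ when $\theta\le(NB)^{-a}$ and $NB$ is large.

The condition on $z$ is mild in a small network. For $c_1=1$ we have $\Gamma=10^6\rho\theta^2/N$. If $\theta$ were large, the error due to privacy would exceed the bias $\rho$ that regularization causes for a classifier of unit norm, and one would increase $\rho$. The same method also works without strong convexity.

\begin{corollary}\label{cor:convex}
Let Assumption 1 hold, and let $R$ be any closed convex function whose domain is a nonempty subset of the unit ball. An $\eps$-private algorithm with $\lceil\log_2\log_2B\rceil+1$ readings has excess risk $\tilde O((1+c_1)d/(B\eps))$ with probability at least $0.99$.
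\end{corollary}
\begin{proof}See Appendix \ref{app:up}.\end{proof}

A trusted curator holding all $NB$ samples must incur $\Omega(\min\{1,d/(NB\eps)\})$, already for the linear loss \cite{bst}.

\section{Privacy Analysis}\label{sec:priv}
\begin{theorem}\label{thm:priv}
SR-ADMM is an $\eps$-private $K$-read algorithm, whatever the number of recycled iterations.
\end{theorem}
\begin{proof}
The radii are public and each center is a function of earlier releases. The condition $\|f_0\|\le B^M\delta_k$ holds on every run (Appendix \ref{app:up}). Given the earlier releases, replacing a sample of node $i$ affects only that node's release. Its synthetic datasets cost at most $\eps/2$ in total. Its gradient moves by at most $2/B$, so $y_i$ costs $\eps_k$ in reading $k$, and $\sum_k\eps_k\le\eps/2$. Everything else is post-processing.
\end{proof}

\section{Lower Bounds}\label{sec:low}
In this section $R=\frac12\|f\|^2$. The first result shows that the second term of Theorem \ref{thm:up} is unavoidable.

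\begin{theorem}\label{thm:floor}
Let Assumptions 1 and 2 hold with $d\ge100$, $\theta\le1$ and $\Delta\ge d^2/(\rho NB^2\eps^2)$. For an absolute constant $c>0$ and every $K$,
\[
\mathcal E_K\ge c\,\LL'(0)^2\frac{d^2}{\rho NB^2\eps^2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:floor}.\end{proof}

The second result limits the progress per reading. Its instance splits the classifier into $K+1$ blocks of decreasing size. The value of each block determines which statistic of the data governs the next block. A node that does not yet know this value cannot make a useful release, because such a release would let an observer reconstruct one of its samples.

\begin{theorem}\label{thm:low}
For every $K\ge1$ there is $C_K$ with the following property. Let $c_1=1$, $\rho\le1$, $\Delta\le\rho/32$ and $\bar d=\min\{d,\kappa\}$. Suppose $d\ge L^{C_K}$ and $B\eps\ge L^{C_K}\kappa\bar d$. There is a twice continuously differentiable loss with $|\LL'|\le1$, $0<\LL''\le1$, $\LL'(0)=1/4$ and $\chi\le4$ for which
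\[
\mathcal E_K\ge L^{-C_K}\Delta\Big(\frac{\kappa\bar d}{B\eps}\Big)^K .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

Combining Theorems \ref{thm:up}, \ref{thm:priv}, \ref{thm:floor} and \ref{thm:low}, and enlarging $C_K$, gives the tradeoff.

\begin{corollary}\label{cor:tight}
Fix $K$. Let $c_1=1$, $\Delta=\rho/32$, $L^{C_K}\le d\le\kappa$ and $\theta\le L^{-C_K}$. The supremum of $\mathcal E_K$ over losses satisfying Assumption 1 and $\chi\le4$ is
\[
\tilde\Theta\big(\rho\,(\theta^K+\theta^2/N)\big).
\]
\end{corollary}

The two terms meet at $K=2+\ln N/\ln(1/\theta)$. Thus, for polynomially small $\theta$, a network of bounded size needs exactly two readings to come within logarithmic factors of the optimum. The condition $d\le\kappa$ says that $\rho$ is at most $c_1/d$, the curvature of the data term for isotropic unit samples.

\section{Sample Complexity Analysis}\label{sec:sample}
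Suppose all samples are independent and those of node $i$ have law $P_i$. Let $\mathcal L(f)=\frac1N\sum_i\E_{P_i}\LL(f^Tx)$.

\begin{corollary}
Let Assumption 1 hold with $c_1=1$, and fix $a>0$. If $d\sqrt N\le\eps B^{1/2-a}$ and $B$ is large enough in terms of $a$, then SR-ADMM with $K=\lceil4/a\rceil$ outputs $f$ such that $\mathcal L(f)\le\min_{\|f'\|\le1}\mathcal L(f')+C/\sqrt{NB}$ with probability at least $0.98$.
\end{corollary}
\begin{proof}
Take $\rho=(NB)^{-1/2}$ and $\Delta=1$, and let $R=\frac12\|f\|^2$ on the unit ball and $+\infty$ outside it. Then $N\le B$ and $\theta\le B^{-a}$, so $q\le B^{-a/4}$ for large $B$. Theorem \ref{thm:up} gives $\Phi(f)\le1/B+C\rho\le C\rho$. The regularizer contributes at most $\rho/2$. The largest gap between empirical and expected loss on the unit ball has mean at most $C/\sqrt{NB}$, by symmetrization and contraction \cite{bm}. Markov's inequality finishes the proof.
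\end{proof}

This is the rate of non-private learning on the pooled data. In the same range, the bound of \cite{gao}, which covers general smooth losses efficiently, is $\tilde O((NB)^{1/4})$ rounds.

\section{Discussion}\label{sec:disc}
\subsection{Relation to earlier techniques}
Correcting a surrogate loss by a true gradient is the idea behind DANE and statistical preconditioning \cite{dane,spag}, where the surrogate consists of real samples. Shrinking regions are used in private optimization in \cite{fkt}. Lemma \ref{lem:gibbs} applies the exponential mechanism \cite{mt} to sequences of multiplicative-weights updates \cite{pmw}. Its closest relatives are the relative-error release of \cite{prem} and the square-root rates of \cite{fitz,zou}, all for finite universes. Gaussian blurring at a dimension-free cost comes from PAC-Bayesian margin bounds \cite{lst}. The sum over scales follows chaining and multilevel Monte Carlo \cite{giles}, and inequality \eqref{eq:haj} is the pointwise gradient condition of Haj\l asz \cite{hajlasz}. Theorem \ref{thm:low} is a pointer-chasing argument in the tradition of \cite{nw,joseph}. It uses the observation of \cite{mcgregor} that data remain a good source of randomness after conditioning on a private transcript.

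\subsection{What remains open}
The construction of Theorem \ref{thm:syn} uses exponentially many queries, and we do not know an efficient version. For this reason we report no experiments. The bounds match for bounded $\chi$ and $d\le\kappa$. For unbounded $\chi$ the exponents of $\theta$ differ by a factor of two, and for $d>\kappa$ there is a gap in the dependence on $d$. The constant $C_K$ grows exponentially in $K$. The hard loss is built for the purpose, so a particular loss such as the logistic loss may be easier. Finally, Corollary \ref{cor:convex} does not improve with $N$.

\section{Conclusion}
For regularized classification with $\kappa d/(B\eps)$ polynomially small, all but a constant number of iterations can be recycled with no loss in the order of the optimal accuracy. This ratio takes the place of the condition number in determining how often the data must be read.

\appendices
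\section{Proof of Lemma \ref{lem:gibbs}}\label{app:gibbs}
Let $\mathcal U$ be the list of the $3|\mathcal G|$ functions $g$, $-g$, $-g^2$ for $g\in\mathcal G$. To every finite word $\omega$ over $\mathcal U$ assign a probability measure by
\[
\pi_\emptyset=\mu,\qquad \pi_{\omega h}=\Big(1-\frac1B\Big)\frac{e^h\,\pi_\omega}{\pi_\omega[e^h]}+\frac{\mu}{B}.
\]
Since $\pi_\omega\ge\mu/B$, we have $0\le\KL(\mu_x\|\pi_\omega)\le\Lambda':=\Lambda+\ln B$. Put $T(\omega)=\frac1B\sum_{x\in D}\KL(\mu_x\|\pi_\omega)$. Draw $\omega$ with probability proportional to
\[
W(\omega)=(2|\mathcal U|)^{-|\omega|}\exp\Big(-\frac{B\eps}{2\Lambda'}T(\omega)\Big),
\]
and output $e(g)=\pi_\omega[g]$. The weights sum to at most $2$. Replacing a sample changes each weight by a factor of at most $e^{\eps/2}$, so the algorithm is $\eps$-private.

Call $\omega$ bad if $P[h]-\ln\pi_\omega[e^h]>\gamma_0$ for some $h\in\mathcal U$, and fix such an $h$ for each bad word. Dropping the term $\mu/B$ from $\pi_{\omega h}$ gives
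\[
T(\omega)-T(\omega h)\ge P[h]-\ln\pi_\omega[e^h]+\ln(1-1/B)>\gamma_0-2/B .
\]
By the choice of $\gamma_0$, this implies $W(\omega)\le\beta W(\omega h)$. The map $\omega\mapsto\omega h$ is injective, so the bad words have probability at most $\beta$.

Suppose $\omega$ is not bad. Taking $h=-g^2$ and using $e^{-y}\le1-y/2$ on $[0,1]$ gives $\pi_\omega[g^2]\le2P[g^2]+2\gamma_0$. Taking $h=\pm g$ and using $e^y\le1+y+y^2$ on $[-1,1]$ gives $|P[g]-\pi_\omega[g]|\le\pi_\omega[g^2]+\gamma_0$. Together these prove \eqref{eq:rel}.

\section{Proof of Theorem \ref{thm:syn}}\label{app:syn}
Write $\ell=\ln(B/\beta)$, and let $\clip_t$ be the projection onto $[-t,t]$.

\emph{Queries.} For $a\in\mathbb R$ and $p=(s,t)\in\mathbb R^2$ define
\[
G_a(s)=\frac{\LL'(a+\delta s)-\LL'(a)}{c_1\delta},\qquad H_a(s)=\int_0^sG_a,\qquad S_a(p)=\sqrt{G_a(s)^2+t^2}.
\]
The function $G_a$ is nondecreasing and $1$-Lipschitz, with $G_a(0)=0$. Let $\psi_a(p)$ be one of $H_a(s)$, $G_a(s)t$ and $S_a(p)^2$. In each case
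\begin{equation}\label{eq:haj}
|\psi_a(p)-\psi_a(p')|\le\|p-p'\|\,\big(S_a(p)+S_a(p')\big).
\end{equation}
In the first case this follows from convexity. In the second, the left side is at most $|G_a(s)||t-t'|+|t'||s-s'|$. In the third, it holds because $S_a$ is $1$-Lipschitz. On $[-1,1]^2$ we also have $|\psi_a|\le\min\{2,2S_a\}$.

Let $a(x)$ be $f_0^Tx$ rounded to the nearest multiple of $\delta/B$. It lies in a public set $\mathcal A$ of size at most $5B^{M+1}$. Let $u,v$ range over a $1/B$-net of the unit ball of size at most $(3B)^d$. A query is a choice of $u$, $v$ and one of the three forms. We write $\psi(x)$ and $S(x)$ for the values at $a=a(x)$ and $p=(u^Tx,v^Tx)$.

\emph{Scales.} For $1\le j\le J=\lceil\log_2B\rceil$ put $\sigma_j=2^{-j}/(4\sqrt{\ln B})$. Let $\mu_{x,j}$ be the law of $(a(x),x+\sigma_j\xi)$, where $\xi\sim\mathcal N(0,I)$. Its divergence from $\mathrm{Unif}(\mathcal A)\times\mathcal N(0,\sigma_j^2I)$ is at most $\ln|\mathcal A|+1/(2\sigma_j^2)\le CM4^j\ell$. For a query, set $Q_0=0$ and
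\[
Q_j(a,y)=\clip_2\inf\big\{\psi_a(p')+2^{1-j}S_a(p'):\ \|p'-(u^Ty,v^Ty)\|<2^{-j}\big\}.
\]
This function is continuous in $y$. Under $\mu_{x,j}$, the point $p=(u^Tx,v^Tx)$ lies in the disc above, except with probability $4B^{-4}$. When it does,
\begin{equation}\label{eq:Q}
|Q_j-\psi(x)|\le2^{1-j}S(x).
\end{equation}
Indeed, $p'=p$ gives the upper bound on $Q_j$, and \eqref{eq:haj} with $\|p-p'\|\le2^{1-j}$ gives the lower bound. Inequality \eqref{eq:Q} also holds for $j=0$. Define
\[
h_j(a,y)=Q_j(a,y)-\E_\xi Q_{j-1}(a,y+\sqrt3\sigma_j\xi).
\]
Since $\sigma_{j-1}^2=4\sigma_j^2$, the means of the $h_j$ telescope. By \eqref{eq:Q}, Jensen's inequality and $4^j\le4B^2$,
\begin{equation}\label{eq:levels}
\Big|\sum_{j=1}^J\mu_{x,j}[h_j]-\psi(x)\Big|\le\frac CB,\qquad
\mu_{x,j}[h_j^2]\le C4^{-j}\big(S(x)^2+B^{-2}\big).
\end{equation}

\emph{The algorithm.} For each $j$, apply Lemma \ref{lem:gibbs} to the measures $\mu_{x,j}$ with budget $\eps/J$ and failure probability $\beta/J$. The family consists of $\clip_1(4^j\eta h_j)$ for all queries and all $\eta\in\{1,\frac12,\dots,2^{-J}\}$. Then $\gamma_0\le4^j\gamma_1$ with $\gamma_1=CMd\ell^3/(B\eps)\ge1/B$. We may assume $\gamma_1\le1$, since otherwise any fixed dataset satisfies the theorem for large $C_1$.

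By a fixed rule, output a dataset $\hat D$ that satisfies \eqref{eq:rel} at all scales when put in place of $D$. If none exists, output zeros. This is post-processing, so the algorithm is $\eps$-private. With probability $1-\beta$ the dataset $D$ satisfies all these inequalities, and then so does $\hat D$. We work on this event.

\emph{Accuracy.} Fix a query. Let $P_j,\hat P_j$ be the mixtures of the $\mu_{x,j}$ over $D$ and $\hat D$, and put $V^2=D[S^2]+\hat D[S^2]+\gamma_1\le5$. Use \eqref{eq:rel} for both datasets, the bound $|y-\clip_1y|\le y^2$, and \eqref{eq:levels}:
\[
|(P_j-\hat P_j)[h_j]|\le3\cdot4^j\eta\,(P_j+\hat P_j)[h_j^2]+\frac{6\gamma_1}{\eta}\le C\Big(\eta V^2+\frac{\gamma_1}\eta\Big).
\]
Some $\eta$ in the grid is within a factor $2$ of $\sqrt{\gamma_1}/V$. Summing over $j$ gives $|(D-\hat D)[\psi]|\le CJ\sqrt{\gamma_1}\,V$. For $\psi=S^2$ this yields $V^2\le2D[S^2]+\gamma_1+CJ\sqrt{\gamma_1}V$, so $V\le C(\sqrt{D[S^2]}+J\sqrt{\gamma_1})$. Hence, for all three forms,
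\[
|(D-\hat D)[\psi]|\le C\Big(\sqrt{J^2\gamma_1D[S^2]}+J^2\gamma_1\Big).
\]
We have $|G_a-G_{a'}|\le2|a-a'|/\delta$. So undoing the rounding of $a$, $u$ and $v$ changes $\psi$ and $S^2$ by at most $C/B$. The last bound therefore holds, with a larger $C$, for $a=f_0^Tx$ and all $u,v$ in the unit ball. For $f=f_0+\delta u$ we have $b_f=c_1\delta^2H_a(u^Tx)$ and $g_f=c_1\delta G_a(u^Tx)$. The first form with $v=0$ gives \eqref{eq:val}, and the second form gives \eqref{eq:grad}.

\section{Proofs of Theorem \ref{thm:up} and Corollary \ref{cor:convex}}\label{app:up}
Write $\bar D=\frac1N\sum_iD_i$. The optimality condition at $f^*$ gives
\[
\Phi(f)\ge\frac\rho2\|f-f^*\|^2+\bar D\big[\LL(f^Tx)-\LL(f^{*T}x)-\LL'(f^{*T}x)(f-f^*)^Tx\big].
\]
The expression in brackets is at least $(\LL'(f^Tx)-\LL'(f^{*T}x))^2/(2c_1)$, by convexity and smoothness. Therefore
\begin{equation}\label{eq:basic}
\|f-f^*\|^2\le2\Phi(f)/\rho,\qquad \bar D[g_f^2]\le4c_1\big(\Phi(f)+\Phi(f_0)\big).
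\end{equation}
The second inequality needs only convexity of $R$. If $\Phi(f)\le\Delta$, then $f$ and $f^*$ have norm at most $\sqrt{8\Delta/\rho}$, and the definitions of $c_0$ and $\chi$ give
\begin{equation}\label{eq:chi}
\bar D\big[((f-f^*)^Tx)^2\big]\le2\chi\Phi(f)/c_1 .
\end{equation}

\emph{One reading.} Suppose $\Phi(f_0)\le\alpha$ and $\|f^*-f_0\|\le\delta$, and that \eqref{eq:val} and \eqref{eq:grad} hold at every node. Let $\bar\xi=\frac1N\sum_i\xi_i$. Up to a constant, the averaged surrogate objective is $\Obj+E$, where
\[
E(f)=\bar\xi^Tf+\frac1N\sum_i(\hat D_i-D_i)[b_f].
\]
Let $\hat f$ be its minimizer on the ball. Put $\Phi=\Phi(\hat f)$, $e=\|\hat f-f^*\|$ and $w=\gamma c_1\delta^2$. By concavity of the square root, \eqref{eq:val} and \eqref{eq:grad} can be averaged over the nodes. From $\Phi\le E(f^*)-E(\hat f)$, \eqref{eq:val} and \eqref{eq:basic},
\[
\Phi\le\|\bar\xi\|e+2\sqrt{w(\Phi+\alpha)}+2\sqrt{w\alpha}+2w .
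\]
Since $2\sqrt{w\Phi}\le\Phi/2+2w$, we obtain
\begin{equation}\label{eq:step}
\Phi\le2\|\bar\xi\|e+8\sqrt{w\alpha}+8w .
\end{equation}

In Algorithm \ref{alg}, $\delta^2=2\alpha/\rho$, so $w=2\kappa\gamma\alpha$. The condition $z\le1/256$ implies $K\le B$. Hence $\gamma\le CK^2dL^5/(B\eps)$, and we choose $C_0$ so that $\kappa\gamma\le z/3600$. Using $2\|\bar\xi\|e\le\Phi/2+4\|\bar\xi\|^2/\rho$ in \eqref{eq:step} gives
\begin{equation}\label{eq:first}
\Phi\le8\|\bar\xi\|^2/\rho+60\sqrt{\kappa\gamma}\,\alpha\le8\|\bar\xi\|^2/\rho+\sqrt z\,\alpha .
\end{equation}

Next suppose $\Phi\le\Delta$. The surrogate does not decrease from $\hat f$ toward $f^*$, and $\Obj$ is convex, so $\Phi\le\nabla E(\hat f)^T(f^*-\hat f)$. Apply \eqref{eq:grad} in this direction, use \eqref{eq:basic} and \eqref{eq:chi}, and divide by $\sqrt\Phi$:
\[
\sqrt\Phi\le\sqrt{2/\rho}\,\|\bar\xi\|+\sqrt{8\kappa\gamma(\Phi+\alpha)}+2\sqrt{\chi\kappa\gamma\alpha}+2\kappa\gamma\sqrt\alpha .
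\]
Squaring and using $\kappa\gamma\le1/64$ gives
\begin{equation}\label{eq:second}
\Phi\le16\|\bar\xi\|^2/\rho+128\chi\kappa\gamma\alpha\le16\|\bar\xi\|^2/\rho+\chi z\alpha .
\end{equation}

\emph{All readings.} We have $\alpha_k\ge q\alpha_{k-1}$ and $1/B\le z\le q\le1/16$. So on every run $\|f(k-1)\|\le\sum_{j<k}\delta_j\le Kq^{-K/2}\delta_k\le B^{2K}\delta_k$, and Theorem \ref{thm:syn} applies. All its calls succeed except with probability $1/200$.

The $\xi_i$ are independent and centered, and their norms have a gamma law with shape $d$ and scale $2/(B\eps_k)$. Thus $\E\|\bar\xi\|^2\le128\cdot4^{K'-k}d^2/(NB^2\eps^2)$ in reading $k$. By Markov's inequality, $16\|\bar\xi\|^2/\rho\le8^{K'-k}\Gamma$ except with probability $2^{k-K'}/400$. These probabilities sum to at most $1/200$.

Outside the failure events, we show $\Phi(f(k))\le\alpha_k\le\Delta$ by induction. Since $8^{K'-k}\Gamma\le\Delta/2$, we have $\alpha_k\le\Delta$, and \eqref{eq:first} gives $\Phi(f(k))\le\Delta$. So \eqref{eq:second} applies too, and the better of the two bounds is at most $\alpha_k$. Finally, $8q\le1/2$ gives $\alpha_{K'}\le q^{K'}\Delta+2\Gamma$. If $K'<K$, then $\Delta<2\cdot8^{K'}\Gamma$ and so $q^{K'}\Delta\le2\Gamma$. This proves Theorem \ref{thm:up}.

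\emph{The corollary.} Let $K=\lceil\log_2\log_2B\rceil+1$. Start at a minimizer of $R$, where $\Phi\le2$. In each of $K$ readings use $\delta=2$, $M=1$, and budget $\eps/(2K)$ for each of the two parts of the release. Privacy follows as in Theorem \ref{thm:priv}. With probability $0.99$, all calls to Theorem \ref{thm:syn} succeed and $\|\bar\xi\|\le CK^{3/2}d/(B\eps)$ in all readings. Inequality \eqref{eq:step} did not use strong convexity. It gives $\Phi(f(k))\le\frac12W+\frac12\sqrt{W\Phi(f(k-1))}$ for some $W=\tilde O((1+c_1)d/(B\eps))$ with $W\ge1/B$. The numbers $t_k=\max\{1,\Phi(f(k))/W\}$ satisfy $t_k\le\sqrt{t_{k-1}}$ and $t_0\le2B$. Hence $t_K\le2$.

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}
Let $\Pi_{\le j}$ denote the public coins and the releases of the first $j$ readings. Both lower bounds use finitely many inputs. By Definition \ref{def}, on these inputs $\Pi_{\le j}$ has a density
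\begin{equation}\label{eq:prod}
\prod_{i=1}^Np_{i,j}(\pi\mid D_i)
\end{equation}
with respect to a measure that does not depend on the input. The factor $p_{i,j}$ involves only $\pi_{\le j-1}$ and the $j$th release of node $i$.

Assume $\LL'(0)\ne0$. Give node $i$ exactly $m=\lfloor d/(100\eps)\rfloor$ copies of an independent uniform $x_i\in\{\pm d^{-1/2}\}^d$, and zero samples otherwise. Put $X=\sum_ix_i$ and $\lambda=\LL'(0)m/(\rho NB)$. The gradient of the data term equals $\rho\lambda X$ at $0$, and has Lipschitz constant $c_1m/B\le\rho/100$. Hence $\|f^*\|\le|\lambda|\|X\|$ and $\|f^*+\lambda X\|\le|\lambda|\|X\|/100$. With probability $0.99$ we have $\|X\|\le10\sqrt N$, and then $\Phi(0)\le\rho\lambda^2\|X\|^2/2\le\Delta$.

Condition on $\Pi_{\le K}$. By \eqref{eq:prod} the $x_i$ remain independent. By privacy, each has density at most $e^{m\eps}$ relative to the uniform law. Superadditivity of divergence over coordinates and Pinsker's inequality give $\|\E x_i\|^2\le2m\eps/d\le0.02$. So $s=\E\|X-\E X\|^2\ge0.98N$, and expanding the fourth power gives $\E\|X-\E X\|^4\le3s^2+4s\le6s^2$.

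Let $\hat f$ be the output and $Z=\|X+\hat f/\lambda\|^2$. Then $\E Z\ge s$, and the inequalities of Minkowski and Cauchy--Schwarz give $\E Z^2\le(1+\sqrt6)^2(\E Z)^2$. By the Paley--Zygmund inequality, $Z\ge s/4$ with probability at least $0.04$. So with overall probability at least $0.03$, both $\Phi(0)\le\Delta$ and $\|\hat f-f^*\|\ge|\lambda|\sqrt N/3$ hold. In that case $\Phi(\hat f)\ge\rho\lambda^2N/18$, which proves the theorem.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Here $C$ may depend on $K$. The constant $c>0$ is chosen small in terms of $K$ and these constants, and $C_K$ is chosen last.

\subsection{The instance}
\emph{Parameters.} Put $\tau_K=c/L$, $\tau_{k-1}=\tau_k^{12}$, $\zeta=\tau_0$, and
\[
r=\max\Big\{\Big\lceil\frac1\zeta\Big\rceil,\Big\lfloor\frac{\bar d}{K+1}\Big\rfloor\Big\},\qquad
m=\Big\lfloor\frac r{48\eps}\Big\rfloor,\qquad
\nu=\Big\lfloor\frac{\zeta^3B}{m\kappa}\Big\rfloor .
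\]
The hypotheses give $(K+1)r\le d$ and $\nu\ge\zeta^{-4}$. Since $r\le2\kappa/\zeta$, we also have $mr\nu\le2\zeta^2B$. We use $K+1$ blocks of $r$ coordinates, numbered $0,\dots,K$. Let $I_k$ be the set of nodes whose index has the parity of $k$, so $|I_k|\ge N/3$. Set $a_0=\zeta\sqrt{\Delta/(\rho r)}$, and for $1\le k\le K$,
\[
t_k=\frac{\tau_ka_{k-1}}2,\qquad h_k=\tau_kt_k,\qquad \lambda_k=\frac{|I_k|m\kappa}{4NB},\qquad a_k=\lambda_kh_k\sqrt\nu .
\]
Then $a_k\le\zeta h_k$, so $t_k$ and $h_k$ decrease. Also $(a_k/a_{k-1})^2\ge\zeta^4\kappa\bar d/(CB\eps)$, which gives
\begin{equation}\label{eq:size}
\rho ra_K^2/32\ge L^{-C_K}\Delta\big(\kappa\bar d/(B\eps)\big)^K .
\end{equation}

\emph{The loss.} Let $\sq(t)\in\{\pm1\}$ be the sign of $\cos(\pi t/2)$, and put $t_0=\infty$. Define $A(t)=0$ for $|t|\le t_K$, and
\[
A(t)=\sq(t/t_k)\min\big\{h_k,\ \mathrm{dist}(t,t_k(2\mathbb Z+1)),\ t_{k-1}-|t|\big\}\quad\text{for }t_k\le|t|\le t_{k-1}.
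\]
Convolve $A$ with a smooth even probability density supported in $[-\zeta h_K,\zeta h_K]$, which changes it by at most $\zeta h_K$. The result, still called $A$, is smooth, even and $1$-Lipschitz, with $A(0)=0$. On $[-\frac12,\frac12]$ let
\[
\LL'(t)=\tfrac14+\tfrac12t+\tfrac14A(t).
\]
There $\frac14\le\LL''\le\frac34$ and $|\LL'|\le\frac58$. Extend $\LL$ to a $C^2$ function with $|\LL'|\le1$ and $0<\LL''\le1$. Since $\Delta\le\rho/32$, we have $\chi\le4$.

\emph{The secrets.} Draw independent pairs $(U_k,S_k)$ in $\mathbb R^r\times\mathbb Z^r$ for $0\le k\le K$. Here $U_k$ is standard Gaussian, and the coordinates of $S_k$ are independent sums of $\nu$ uniform signs. They are coupled so that $\E\|S_k/\sqrt\nu-U_k\|^2\le r/\sqrt\nu\le\zeta^2r$. To obtain the coupling in one coordinate, let $T$ be the time at which a Brownian motion $W$ completes its $\nu$th unit move. Then $\E(W_T-W_\nu)^2=\E|T-\nu|\le\sqrt\nu$.

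\emph{The data.} The samples of level $k$ are held by the nodes in $I_k$. Let $F_k$ be their contribution to $\Obj$.

At level $0$, each such node holds $\lfloor B/2\rfloor$ copies of a multiple of $S_0$ in block $0$, chosen so that $-\nabla F_0(0)=\rho a_0S_0/\sqrt\nu$. This sample has norm at most $36\rho a_0\|S_0\|/\sqrt\nu$. It is replaced by zero if its norm exceeds $1$.

At level $k\ge1$, each such node has $\nu$ keys $(x,s)\in\{\pm r^{-1/2}\}^r\times\{\pm1\}$ for each coordinate $l\le r$. A key contributes $m$ copies of each of the three samples
\[
\tfrac12(x,-se_l),\qquad \tfrac12(-x,-se_l),\qquad (0,se_l),
\]
supported on blocks $k-1$ and $k$. Its bit is $Y=s\cdot\sq(x^TU_{k-1}/\tau_k)$. Let $\Sigma_{i,k}\in\mathbb Z^r$ list, for each $l$, the sum of the $\nu$ bits at node $i$. Given the secrets, the keys are uniform subject to $\Sigma_{i,k}=S_k$, independently across nodes and levels.

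These samples fit, because $3Kmr\nu\le B/2$. All remaining samples are zero. The vector $S_k$ has exactly the law of $\Sigma_{i,k}$ for uniform keys. Hence, given only $U_{k-1}$, the level-$k$ keys of any single node are independent and uniform.

The three samples of a key sum to zero, so $\nabla F_k(0)=0$ for $k\ge1$. Write $\partial_k$ for the gradient in block $k$. For $\|w\|\le1$, evenness of $A$ gives
\begin{equation}\label{eq:force}
-\partial_kF_k(w,0)=\rho\lambda_k\Psi_k(w),\qquad
\Psi_k(w)=\frac1{|I_k|}\sum_{i\in I_k}\ \sum_{\text{level-}k\text{ keys of }i}sA(x^Tw/2)\,e_l .
\end{equation}

\subsection{Locating the minimizer}
Put $\varrho_k=\tau_k^{1/4}a_k\sqrt r$, and let $w_0,\dots,w_K$ be the blocks of $f^*$.

\begin{lemma}\label{lem:opt}
With probability at least $0.9$, $\Phi(0)\le\Delta$ and $\|w_k-a_kU_k\|\le\varrho_k$ for all $k$.
\end{lemma}
\begin{proof}
We first show that the following hold with probability $0.9$, the last two for $k\ge1$:
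\begin{enumerate}
\item[(i)] $\|U_k\|\le C\sqrt r$ and $\|S_k/\sqrt\nu-U_k\|\le C\zeta\sqrt r$;
\item[(ii)] $\nabla^2F_k\preceq\zeta\rho I$ everywhere;
\item[(iii)] $\|\Psi_k(a_{k-1}U_{k-1})-h_kS_k\|\le Ch_k\sqrt{\tau_k\nu r}$;
\item[(iv)] $\|\Psi_k(a_{k-1}U_{k-1}+y)-\Psi_k(a_{k-1}U_{k-1})\|\le C\varrho_{k-1}\sqrt{\nu L}$ for all $\|y\|\le\varrho_{k-1}$.
\end{enumerate}
Markov's inequality gives (i). The level-$0$ sample then has norm at most $C\zeta\rho$, which gives (ii) for $k=0$. For $k\ge1$, the outer products of the three samples of a key sum to $\frac12xx^T\oplus\frac32e_le_l^T$. An $r\nu\times r$ matrix of uniform signs has norm at most $C\sqrt{r\nu}$, except with probability $2e^{-r}$ \cite[Thm.~4.4.5]{ver}. A union bound over the nodes gives $\nabla^2F_k\preceq C(m\nu/B)I\preceq\zeta\rho I$.

For (iii), the margin $t=a_{k-1}x^TU_{k-1}/2$ satisfies $t/t_k\sim\mathcal N(0,\tau_k^{-2})$. We claim
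\[
\E\big(A(t)-h_k\sq(t/t_k)\big)^2\le C\tau_kh_k^2 .
\]
The smoothing contributes at most $C\zeta^2h_k^2$, so consider $A$ before smoothing. On $|t|\le t_{k-1}/2$ the difference is at most $2h_k$. It vanishes there unless $|t|<t_k$ or $t/t_k$ is within $\tau_k$ of an odd integer, and these events have probability at most $C\tau_k$. On $|t|>t_{k-1}/2$ the difference is at most $2|t|$, and $|x^TU_{k-1}|>1/\zeta$. This part contributes at most $3a_{k-1}^2\zeta^2\le12\tau_kh_k^2$, which proves the claim. The signs $s$ of one node are independent, so that node's error vector has mean square at most $Cr\nu\tau_kh_k^2$. Convexity gives the same bound for the average over nodes, and Markov's inequality gives (iii).

For (iv), fix a node, $U_{k-1}$, $y$ and a unit vector $v$. The component along $v$ of the node's increment is a sum of independent symmetric terms, each bounded by $|v_l||x^Ty|$. Comparing moment generating functions shows that the sum is sub-Gaussian with variance proxy $\nu\varrho_{k-1}^2/r$. It exceeds $C\varrho_{k-1}\sqrt{\nu L}$ with probability at most $e^{-C^2rL/2}$. Take a union bound over the nodes, a $\frac12$-net of $5^r$ vectors $v$, and a $\varrho_{k-1}/B$-net of $(3B)^r$ vectors $y$. Each node's map is $B$-Lipschitz, so (iv) follows.

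Assume (i)--(iv). Then $\Phi(0)\le\|\nabla F_0(0)\|^2/(2\rho)\le C\zeta^2\Delta\le\Delta$, and so $\|f^*\|\le1/4$. With $F_{K+1}=0$ and $w_{K+1}=0$, stationarity in block $k\ge1$ reads
\[
\rho w_k=-\partial_kF_k(w_{k-1},w_k)-\partial_kF_{k+1}(w_k,w_{k+1}).
\]
By (ii), $\|w_k\|\le\zeta(\|w_{k-1}\|+2\|w_k\|+\|w_{k+1}\|)$. Downward induction gives $\|w_k\|\le\|w_{k-1}\|$. Using (ii) again with \eqref{eq:force}, and arguing likewise in block $0$,
\[
\|w_k-\lambda_k\Psi_k(w_{k-1})\|\le3\zeta\|w_k\|,\qquad \|w_0-a_0S_0/\sqrt\nu\|\le3\zeta\|w_0\| .
\]
The second inequality and (i) prove the lemma for $k=0$. If it holds for $k-1$, then (i), (iii) and (iv) give
\[
\frac{\|\lambda_k\Psi_k(w_{k-1})-a_kU_k\|}{a_k\sqrt r}\le C\big(\zeta+\sqrt{\tau_k}+\tau_{k-1}^{1/4}\tau_k^{-2}\sqrt L\big)\le C\sqrt{\tau_k}.
\]
Hence $\|w_k-a_kU_k\|\le C\sqrt{\tau_k}\,a_k\sqrt r\le\varrho_k$.
\end{proof}

\subsection{Each reading uncovers one secret}
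For $-1\le j\le K$, let $\PP_j$ be the experiment in which levels up to $j$ are drawn as above, while the keys of higher levels are uniform and unconditioned. In $\PP_{-1}$ the level-$0$ samples are zero. The secrets $\mathcal S=(U_k,S_k)_{k\le K}$ have the same law in all experiments. Under $\PP_j$, the data and releases are independent of the secrets with index above $j$. For $j\ge0$, let $T_j$ be the total variation distance between the laws of $(\mathcal S,\Pi_{\le j})$ under $\PP_j$ and $\PP_{j-1}$.

\begin{lemma}\label{lem:hide}
$T_K\le0.1$.
\end{lemma}
\begin{proof}
Clearly $T_0=0$. Fix $j\ge1$, and let $p$ be the mass function of $S_j$. Given $\mathcal S$, the datasets are independent. Passing from $\PP_{j-1}$ to $\PP_j$ reweights the keys of each $i\in I_j$ by $\mathbf 1\{\Sigma_{i,j}=S_j\}/p(S_j)$. By \eqref{eq:prod}, the likelihood ratio of $(\mathcal S,\Pi_{\le j})$ is therefore $\prod_{i\in I_j}Z_i$, where
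\[
Z_i=\PP_{j-1}(\Sigma_{i,j}=S_j\mid\mathcal S,\Pi_{\le j})/p(S_j).
\]
The variable $Z_i$ depends only on $\mathcal S$, $\Pi_{\le j-1}$ and the $j$th release of node $i$.

The nodes in $I_j$ do not hold level $j-1$. Given $\mathcal S$, their data thus have the same law under $\PP_{j-1}$ and $\PP_{j-2}$. By \eqref{eq:prod} this has two consequences. The formula for $Z_i$ is unchanged if $\PP_{j-2}$ replaces $\PP_{j-1}$. Also, the $j$th releases of these nodes have the same conditional law given $(\mathcal S,\Pi_{\le j-1})$ in both experiments. Hence
\begin{equation}\label{eq:T}
T_j=\E_{j-1}\Big(1-\prod_iZ_i\Big)_+\le T_{j-1}+\E_{j-2}\Big(1-\prod_iZ_i\Big)_+\le T_{j-1}+\sum_{i\in I_j}\E_{j-2}(1-Z_i)_+ .
\end{equation}

Work under $\PP_{j-2}$ and fix $i\in I_j$. Let $V$ consist of $\Pi_{\le j}$ and the secrets of index at most $j-2$. The later secrets are independent of $V$ and all keys. Averaging over $S_j$ shows that $\E(1-Z_i)_+$ is the expected total variation distance between $p$ and the law of $\Sigma_{i,j}$ given $(V,U_{j-1})$. This is at most the expected distance of the node's $r\nu$ bits from uniform. Revealing the bits one at a time and using Jensen's inequality,
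\[
\E(1-Z_i)_+\le\sum_{n=1}^{r\nu}\E\big|\E[Y_n\mid V_n,U_{j-1}]\big|,
\]
where $V_n$ consists of $V$ and all keys in the network except this node's $n$th level-$j$ key $(x,s)$.

Let $(x',s')$ be a conditionally independent copy of that key given $V_n$, independent of $U=U_{j-1}$. Then
\[
\E\big(\E[Y_n\mid V_n,U]\big)^2=\E\big[ss'\,\sq(x^TU/\tau_j)\,\sq(x'^TU/\tau_j)\big].
\]
Fix keys with $|x^Tx'|\le\frac12$. Given $x'^TU$, the variable $x^TU/\tau_j$ is Gaussian with variance at least $3/(4\tau_j^2)$. The Fourier series of $\sq$ has no constant term, and shows that the expectation over $U$ is at most $2e^{-1/(2\tau_j^2)}$ in absolute value.

It remains to bound the probability that $|x^Tx'|>\frac12$. Given the other keys and the earlier secrets, $x'$ is a randomized function of the releases. Replace the $3m$ samples of the key $(x,s)$ by zeros and apply the same function. Its result is then independent of $x$, and Hoeffding's inequality bounds the probability by $2e^{-r/8}$. By privacy, the original probability is at most $2e^{3m\eps-r/8}\le2e^{-r/16}$.

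Summing \eqref{eq:T} over $j$ and using $Nr\nu\le e^L$,
\[
T_K\le Ke^L\big(2e^{-1/(2\tau_K^2)}+2e^{-r/16}\big)^{1/2}\le0.1,
\]
because $r\ge1/\tau_K=L/c$.
\end{proof}

\subsection{Completing the proof}
Let $\hat w_K$ be block $K$ of the output. Under $\PP_{K-1}$ it is independent of $U_K$. A ball has the largest Gaussian measure when it is centered, so $\|\hat w_K-a_KU_K\|\le a_K\sqrt r/2$ has probability at most $\Pr(\|U_K\|^2\le r/4)\le0.1$. By Lemma \ref{lem:hide}, this probability is at most $0.2$ under the true experiment $\PP_K$.

Since $\varrho_K\le a_K\sqrt r/4$, Lemma \ref{lem:opt} shows that with probability at least $0.7$ both $\Phi(0)\le\Delta$ and $\|\hat w_K-w_K\|\ge a_K\sqrt r/4$ hold. The excess risk is then at least $\rho ra_K^2/32$. So on some input with $\Phi(0)\le\Delta$ the algorithm has this excess risk with probability at least $0.7$, and \eqref{eq:size} proves the theorem.

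\end{document}
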